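\documentclass[reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\PoiBin}{\mathrm{PoiBin}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prb}{\mathbf{P}}
\renewcommand{\vec}{\mathbf}

\title[Reverse and harmonic-mean Kearns--Saul inequalities]{Reverse and harmonic-mean Kearns--Saul inequalities for Poisson-binomial distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

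\begin{document}

\begin{abstract}
The optimal sub-Gaussian constant of an unweighted sum of $n$ independent Bernoulli random variables is usually bounded by adding the Kearns--Saul constants of the summands. We show that this loses at most the factor $1+1+\frac13+\frac13+\frac15+\ldots$, with $n$ terms, and that this factor is best possible for every $n$. We then replace the sum by an explicit expression built from harmonic means. The optimal constant always lies between $1/2$ and $1.075$ times this expression, and we identify the best factors that are independent of $n$.
\end{abstract}

\maketitle

\section{Introduction and main results}
For $0<p<1$, let $\Ber(p)$ be the centred Bernoulli distribution, which puts mass $p$ on the point $1-p$ and mass $1-p$ on the point $-p$. We write
\begin{equation*}
\psi_p(t)=\log\left[p\ee^{t(1-p)}+(1-p)\ee^{-tp}\right],\qquad g_p(t)=\frac{\psi_p(t)}{t^2},\qquad L(p)=\log\frac{1-p}{p},
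\end{equation*}
with $g_p(0)=p(1-p)/2$. Given $\vec p\in(0,1)^n$, the sum $X$ of independent random variables $X_i\sim\Ber(p_i)$ has the centred Poisson-binomial distribution $\PoiBin_n(\vec p)$. The smallest $\kappa$ such that $\E\ee^{tX}\leq\exp(\kappa t^2)$ for all real $t$ is
\begin{equation*}
\kappa(\vec p)=\sup_{t\in\R}\sum_{i=1}^n g_{p_i}(t),
\end{equation*}
and $2\kappa(\vec p)$ is known as the optimal variance proxy of $X$. Since $g_p\geq0$ by Jensen's inequality, deleting summands does not increase $\kappa$. For a single summand,
\begin{equation}
\label{eq-KS}
\kappa(p)=g_p(2L(p))=\frac{1}{4\lambda(p)},\qquad\text{where}\quad \lambda(p)=\frac{L(p)}{1-2p},\quad \lambda(1/2)=2.
\end{equation}
This is the inequality of Kearns and Saul \cite{KS}; proofs are given in \cite{BK,BM,Schlemm}, and the function $\lambda$ already occurs in \cite{Hoeffding}. For two summands, Schlemm \cite{Schlemm} found $\kappa(p_1,p_2)$ in closed form on part of the parameter space, and general distributions on three equally spaced points were treated in \cite{AMA}. For larger $n$, he pointed out that the critical points of $\sum_i g_{p_i}$ become more numerous and that the global maximum is hard to locate. The general characterisations in \cite{AMN,AMA} are implicit, and the explicit bound in common use is
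\begin{equation}
\label{eq-termwise}
\kappa(\vec p)\leq\kappa(p_1)+\ldots+\kappa(p_n),
\end{equation}
see \cite{KS,OS,RS}. It is an equality when all $p_i$ coincide.

We ask how much \eqref{eq-termwise} can lose, and what should take its place. Let $(b_1,b_2,\ldots)=(1,1,3,3,5,5,\ldots)$ and
\begin{equation*}
c_n=\frac1{b_1}+\ldots+\frac1{b_n}=\log(2n)+\gamma+o(1),
\end{equation*}
where $\gamma$ is Euler's constant. Our first main result is a sharp reverse of \eqref{eq-termwise}.
\begin{theorem}
\label{thm-reverse}
For every $n\geq1$ and every $\vec p\in(0,1)^n$,
\begin{equation*}
\kappa(p_1)+\ldots+\kappa(p_n)\leq c_n\,\kappa(\vec p).
\end{equation*}
For each $n$, the factor $c_n$ is best possible.
\end{theorem}
The factor $c_n$ is approached, as $\theta\to\infty$, by the parameters with
\begin{equation}
\label{eq-Jacobi}
L(p_i)=(-1)^i\,b_i\,\theta,\qquad i=1,\ldots,n.
\end{equation}
They correspond to the first $n$ factors of Jacobi's triple product, which decomposes a discrete Gaussian distribution into Bernoulli summands. To leading order, and up to exchanging signs, no other parameters approach $c_n$.
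\begin{proposition}
\label{prop-extremal}
Fix $n\geq2$. Let $\vec p$ run through a sequence in $(0,1)^n$ along which $\kappa(p_1)\geq\ldots\geq\kappa(p_n)$ and $\sum_i\kappa(p_i)/\kappa(\vec p)\to c_n$. Then $\kappa(\vec p)\to0$ and $4\kappa(\vec p)|L(p_i)|\to b_i$ for every $i$. Moreover, $L(p_{2j-1})$ and $L(p_{2j})$ eventually have opposite signs for every $j\leq n/2$.
\end{proposition}
Theorem~\ref{thm-reverse} also yields sharp lower bounds for $\kappa(\vec p)$ which do not involve $n$.
\begin{corollary}
\label{cor-zeta}
For every $r>1$, every $n$ and every $\vec p\in(0,1)^n$,
\begin{equation*}
\sum_{i=1}^n\kappa(p_i)^r\leq2\left(1-2^{-r}\right)\zeta(r)\,\kappa(\vec p)^r,
\end{equation*}
and no smaller factor is valid for all $n$. In particular, $\kappa(\vec p)\geq\frac2\pi\left(\sum_i\kappa(p_i)^2\right)^{1/2}$.
\end{corollary}
\begin{proof}
Arrange the numbers $y_i=\kappa(p_i)/\kappa(\vec p)$ in non-increasing order. Theorem~\ref{thm-reverse}, applied to the first $k$ summands, gives $\sum_{i\leq k}(1/b_i-y_i)\geq0$ for every $k$. By convexity and summation by parts,
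\begin{equation*}
\sum_{i=1}^n\left(b_i^{-r}-y_i^r\right)\geq r\sum_{i=1}^n y_i^{r-1}\left(1/b_i-y_i\right)\geq0,
\end{equation*}
and $\sum_{i\geq1}b_i^{-r}=2(1-2^{-r})\zeta(r)$. Optimality follows from Lemma~\ref{lemma-Jacobi} below on letting first $\theta$ and then $n$ tend to infinity.
\end{proof}

The logarithmic loss disappears if arithmetic means are replaced by harmonic ones. We define
\begin{equation}
\label{eq-W}
W(\vec p)=\max_{I}\frac{|I|^2}{\sum_{i\in I}1/\kappa(p_i)}=\max_{I}\frac{|I|^2}{4\sum_{i\in I}\lambda(p_i)},
\end{equation}
where $I$ ranges over the non-empty subsets of $\{1,\ldots,n\}$. Equivalently, $W(\vec p)$ is the maximum over $k$ of $k$ times the harmonic mean of the $k$ largest constants $\kappa(p_i)$, so it can be found by sorting. For $a\geq2$, let $\rho(a)$ be the unique $p\in(0,1/2]$ with $\lambda(p)=a$, and put
\begin{equation}
\label{eq-C}
C=\sup_{a\geq2,\;t>0}\left[4a\,g_{\rho(a)}(t)+2\int_{2a}^\infty g_{\rho(x)}(t)\,\dd x\right].
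\end{equation}
The following is our second main result.
\begin{theorem}
\label{thm-harmonic}
For every $n\geq1$ and every $\vec p\in(0,1)^n$,
\begin{equation*}
\tfrac12W(\vec p)\leq\kappa(\vec p)\leq C\,W(\vec p).
\end{equation*}
Both factors are best possible among those independent of $n$, and $1<C\leq1.075$. In particular, $X\sim\PoiBin_n(\vec p)$ satisfies
\begin{equation}
\label{eq-newKS}
\E\ee^{tX}\leq\exp\left[1.075\,W(\vec p)\,t^2\right],\qquad t\in\R.
\end{equation}
\end{theorem}
A non-rigorous numerical evaluation of \eqref{eq-C}, which we do not use, suggests $C\approx1.034$. Because harmonic means do not exceed arithmetic means, the exponent in \eqref{eq-newKS} is never more than $7.5\%$ larger than the one obtained from \eqref{eq-termwise}. It can be smaller by a factor of order $\log n$. For $p_i=2^{-i}$, for instance, the right-hand side of \eqref{eq-termwise} grows like $\log n/(4\log2)$, whereas $W(\vec p)\leq1/(2\log2)$ for all $n$.

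If no $p_i$ exceeds $1/2$, the approximation is closer. For rare events it is asymptotically exact, uniformly in $n$.
\begin{theorem}
\label{thm-onesided}
If $\vec p\in(0,1/2]^n$, then $\kappa(\vec p)\geq0.72\,W(\vec p)$. If $\vec p\in(0,\delta]^n$ with $\delta<1/2$, then
\begin{equation*}
(1-\delta)^2\leq\frac{\kappa(\vec p)}{W(\vec p)}\leq1+\frac1{3L(\delta)}.
\end{equation*}
\end{theorem}
This determines, to within a factor $3/2$, the optimal constant in McDiarmid's inequality \cite{McDiarmid} with equal difference bounds under any given product measure.
\begin{corollary}
\label{cor-product}
Let $Z_1,\ldots,Z_n$ be independent random elements of arbitrary measurable spaces, and suppose that the numbers $p_i=\sup_S\min\{\Prb(Z_i\in S),\Prb(Z_i\notin S)\}$ are positive. Let $K$ be the smallest constant such that $\E\ee^{t(f(Z)-\E f(Z))}\leq\exp(Kt^2)$ for all real $t$ and all measurable $f$ which change by at most one when a single coordinate is changed. Then
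\begin{equation*}
0.72\,W(\vec p)\leq K\leq1.075\,W(\vec p).
\end{equation*}
\end{corollary}
\begin{proof}
For the lower bound, apply Theorem~\ref{thm-onesided} to $f(z)=\sum_i\mathbf 1_{S_i}(z_i)$, where $\Prb(Z_i\in S_i)\leq1/2$ approaches $p_i$.

For the upper bound we use the standard reduction to sums, cf.\ \cite{BHT}. Fix $t$, and let $\phi_i$ be the supremum of $\psi_{p'}(t)$ over all $p'\in(0,1)$ of the form $\Prb(Z_i\in S)$. A function $h$ with values in $[0,1]$ equals $\int_0^1\mathbf 1_{\{h>u\}}\dd u$, so Jensen's inequality gives $\log\E\ee^{t(h(Z_i)-\E h(Z_i))}\leq\phi_i$. Applying this conditionally to the increments of the Doob martingale of $f(Z)$, we obtain $\log\E\ee^{t(f(Z)-\E f(Z))}\leq\sum_i\phi_i$. Every admissible choice $\vec p'$ satisfies $\lambda(p_i')\geq\lambda(p_i)$ and hence $W(\vec p')\leq W(\vec p)$. Thus $\sum_i\phi_i\leq CW(\vec p)t^2$ by Theorem~\ref{thm-harmonic}.
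\end{proof}
For comparison, tensorising the refined Pinsker inequality of \cite{OW} gives $K\leq\sum_i\kappa(p_i)$; see \cite{RS}, and \cite{EVG} for refinements in another direction, based on R\'enyi divergences.

We add a few remarks. Estimates of $\kappa(\vec p)$ up to unspecified universal factors can be extracted from general moment inequalities such as those in \cite{Latala}, so the content of our theorems lies in the constants. The comparison of a log-Laplace transform with a sum of positive parts, used in Section~\ref{sec-upper}, is modelled on Jensen's formula for the zeros of a polynomial.

It is essential in Theorem~\ref{thm-reverse} that the summands carry no weights. The function $t\mapsto g_p(t/\sqrt{\kappa(p)})/\kappa(p)$ has maximum one, vanishes at infinity, and tends to zero locally uniformly as $p\to0$. If the $p_i$ decrease fast enough, the optimal constant of $\sum_iX_i/\sqrt{\kappa(p_i)}$ is therefore arbitrarily close to one, while the termwise bound equals $n$. Two questions about unweighted sums remain open.
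\begin{problem}
For $\vec p\in(0,1/2]^n$, find the best factor in Theorem~\ref{thm-reverse} and the best replacement for $0.72$ in Theorem~\ref{thm-onesided}.
\end{problem}
\begin{problem}
Find the supremum of $\kappa(\vec p)/W(\vec p)$ for fixed $n\geq2$.
\end{problem}

\section{Proof of the lower bounds}
\label{sec-lower}
This section contains the proofs of Theorem~\ref{thm-reverse} and Proposition~\ref{prop-extremal}, and of the lower bounds in Theorems~\ref{thm-harmonic} and~\ref{thm-onesided}. We use the abbreviations
\begin{equation*}
v(p)=p(1-p),\qquad \ell(p)=\log\frac1{v(p)},\qquad \Delta(p)=\lambda(p)-\ell(p),\qquad\tau=\frac1{4\kappa(\vec p)},
\end{equation*}
and write $v_i$, $\ell_i$, $\Delta_i$, $\lambda_i$ for the values at $p_i$. The extreme atoms of a sum give information about $\ell$, and the first lemma allows us to pass from $\ell$ to $\lambda$.
\begin{lemma}
\label{lemma-Delta}
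Both $\lambda(p)$ and $\ell(p)$ are increasing functions of $|1-2p|$. Moreover, $\Delta\geq\frac43v\ell$ and $\Delta\geq v\lambda$ on $(0,1)$.
\end{lemma}
\begin{proof}
With $y=(1-2p)^2=1-4v$ we have
\begin{equation*}
\lambda=2+\sum_{k\geq1}\frac{2y^k}{2k+1},\qquad\ell=\log4+\sum_{k\geq1}\frac{y^k}k,
\end{equation*}
which proves the first claim. Since $\sum_{k\geq1}1/[k(2k+1)]=2-\log4$, it follows that $\Delta=\sum_{k\geq1}(1-y^k)/[k(2k+1)]$. Using $k(2k+1)\leq2k(k+1)$, we find
\begin{equation*}
\frac\Delta v=4\sum_{j\geq0}y^j\sum_{k>j}\frac1{k(2k+1)}\geq4(2-\log4)+\sum_{j\geq1}\frac{2y^j}{j+1}.
\end{equation*}
As $2/(j+1)\geq4/(3j)$ for $j\geq2$, this yields $\Delta/v-\frac43\ell\geq8-\frac{16}3\log4-\frac y3>0$. Finally, $v\lambda=v\ell+v\Delta\leq\frac34\Delta+\frac14\Delta$.
\end{proof}
\begin{lemma}
\label{lemma-atoms}
We have $\lambda_i\geq\tau$ for every $i$. If $I\subset\{1,\ldots,n\}$ and $P$, $Q$, $V$ denote the sums of $p_i$, $1-p_i$, $v_i$ over $I$, then
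\begin{equation*}
\sum_{i\in I}\log\frac1{p_i}\geq\tau Q^2,\qquad\sum_{i\in I}\ell_i\geq\tau\left(P^2+Q^2\right)\geq\frac{\tau|I|^2}2,\qquad2\tau V\leq1.
\end{equation*}
\end{lemma}
\begin{proof}
The first claim says that $\kappa(p_i)\leq\kappa(\vec p)$. Since $\psi_p\geq0$, we have $\sum_{i\in I}\psi_{p_i}(t)\leq t^2/(4\tau)$. Inserting $\psi_p(t)\geq(1-p)t+\log p$ and $t=2\tau Q$ gives the first displayed inequality. By symmetry, $\sum_{i\in I}\log[1/(1-p_i)]\geq\tau P^2$. Adding the two and using $P+Q=|I|$ gives the second. The third follows on dividing by $t^2$ and letting $t\to0$.
\end{proof}
The next lemma combines two known facts about the discrete Gaussian distribution: its decomposition into Bernoulli summands \cite{Kemp} and its sub-Gaussianity (see, e.g., \cite{CKS}). We include the short argument.
\begin{lemma}
\label{lemma-Jacobi}
For $\theta>0$, the parameters \eqref{eq-Jacobi} satisfy $\kappa(\vec p)\leq1/(4\theta)$, and hence $\kappa(p_i)/\kappa(\vec p)\geq\tanh(b_i\theta/2)/b_i$.
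\end{lemma}
\begin{proof}
Extend \eqref{eq-Jacobi} to all $i\geq1$ and put $q=\ee^{-\theta}$. Grouping the summands in pairs and applying the triple product identity, we obtain
\begin{equation*}
\exp\sum_{i\geq1}\psi_{p_i}(t)=\prod_{j\geq1}\frac{(1+q^{2j-1}\ee^t)(1+q^{2j-1}\ee^{-t})}{(1+q^{2j-1})^2}=\frac{\sum_{k\in\Z}q^{k^2}\ee^{kt}}{\sum_{k\in\Z}q^{k^2}}=\ee^{t^2/(4\theta)}\,\frac{\vartheta(t/(2\theta))}{\vartheta(0)},
\end{equation*}
where $\vartheta(s)=\sum_{k\in\Z}\ee^{-\theta(k-s)^2}$. By Poisson summation $\vartheta$ has positive Fourier coefficients, so $\vartheta(s)\leq\vartheta(0)$. Discarding the terms with $i>n$ gives the first claim. The second follows from $\lambda=L\coth(L/2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-reverse}]
Optimality follows from Lemma~\ref{lemma-Jacobi} as $\theta\to\infty$. To prove the inequality we may assume that $n\geq2$ and $\lambda_1\leq\ldots\leq\lambda_n$, so that also $\ell_1\leq\ldots\leq\ell_n$. Put
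\begin{equation*}
x_i=\frac{\lambda_i}\tau=\frac{\kappa(\vec p)}{\kappa(p_i)},\qquad e_k=\sum_{i\leq k}(x_i-b_i)=\sum_{i\leq k}x_i-\left\lceil k^2/2\right\rceil,
\end{equation*}
and let $P_k$, $Q_k$, $V_k$ be the quantities of Lemma~\ref{lemma-atoms} for $I=\{1,\ldots,k\}$. That lemma gives
\begin{equation}
\label{eq-ek}
e_k\geq\sum_{i\leq k}\frac{\Delta_i}\tau+P_k^2+Q_k^2-\left\lceil k^2/2\right\rceil.
\end{equation}
We claim that
\begin{equation}
\label{eq-ek2}
e_1\geq0,\qquad e_2\geq V_2,\qquad e_k\geq-V_2\quad\text{for }k\geq3.
\end{equation}
The first inequality is $\lambda_1\geq\tau$. By Lemma~\ref{lemma-Delta}, $\Delta_i\geq v_i\lambda_i\geq\tau v_i$ for every $i$, and the second inequality follows from \eqref{eq-ek} and $P_2^2+Q_2^2\geq2$. For $i\geq3$, Lemma~\ref{lemma-atoms} gives $\ell_i\geq(\ell_1+\ell_2+\ell_3)/3\geq3\tau/2$, so that even $\Delta_i\geq2\tau v_i$ by Lemma~\ref{lemma-Delta}. The sum in \eqref{eq-ek} is therefore at least $2V_k-V_2$ for $k\geq3$. On the other hand, $N=P_k+X_1+\ldots+X_k$ is integer-valued, whence
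\begin{equation*}
P_k^2+Q_k^2+2V_k=\E\left[N^2+(k-N)^2\right]\geq\left\lceil k^2/2\right\rceil.
\end{equation*}
This proves \eqref{eq-ek2}.

The weights $w_i=1/(b_ix_i)$, $i\leq n$, and $w_{n+1}=0$ are non-increasing and satisfy $w_3\leq w_2/3$. Summation by parts and \eqref{eq-ek2} now show that
\begin{equation}
\label{eq-Abel}
c_n-\sum_{i=1}^n\frac1{x_i}=\sum_{i=1}^n(x_i-b_i)w_i=\sum_{k=1}^ne_k(w_k-w_{k+1})\geq V_2(w_2-2w_3)\geq\frac{V_2w_2}3.
\end{equation}
The right-hand side is positive, which completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-extremal}]
We keep the preceding notation. Since $\sum_{i<n}1/x_i\leq c_{n-1}$, we have $1/x_n\geq1/b_n-o(1)$, so the numbers $1\leq x_1\leq\ldots\leq x_n$ stay bounded. By \eqref{eq-Abel}, $V_2\to0$. Hence $\lambda_1\to\infty$, $\tau\to\infty$ and $|L(p_i)|/\lambda_i=|1-2p_i|\to1$ for every $i$.

Consider any limit point of $(x_1,\ldots,x_n)$. There, $e_k\geq0$ for all $k$ by \eqref{eq-ek2}, and $\sum_ke_k(w_k-w_{k+1})=0$. If $k$ is even or $k=n$, then $w_k>w_{k+1}$ and thus $e_k=0$. For odd $k<n$ we deduce that $x_k+x_{k+1}=2b_k$ and $b_k\leq x_k\leq x_{k+1}$. The limit point is therefore $(b_1,\ldots,b_n)$. Finally, for even $k$, \eqref{eq-ek} gives $2(P_k-k/2)^2\leq e_k\to0$. Thus $p_{2j-1}+p_{2j}\to1$, which together with $|1-2p_i|\to1$ proves the claim about the signs.
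\end{proof}

\begin{proposition}
\label{prop-lower}
The inequality $\kappa(\vec p)\geq cW(\vec p)$ holds with $c=1/2$ on $(0,1)^n$, with $c=0.72$ on $(0,1/2]^n$, and with $c=(1-\delta)^2$ on $(0,\delta]^n$. The first value is best possible already for $n=2$.
\end{proposition}
\begin{proof}
We have to show that $\sum_{i\in I}\lambda_i\geq c\tau|I|^2$ for every $I$. The first and the last case follow from Lemma~\ref{lemma-atoms}, because $\lambda_i\geq\ell_i\geq\log(1/p_i)$. For $p\leq1/2$ we use $\lambda\geq2$ and $\log[1/(1-p)]\leq p\log4$ to obtain
\begin{equation*}
\lambda(p)=\log\frac1p+2p\lambda(p)-\log\frac1{1-p}\geq\log\frac1p+\beta p,\qquad\beta=4-\log4.
\end{equation*}
Moreover $\tau P\leq2\tau V\leq1$. By Lemma~\ref{lemma-atoms} and the Cauchy--Schwarz inequality,
\begin{equation*}
\sum_{i\in I}\lambda_i\geq\tau Q^2+\beta P\geq\tau\left(Q^2+\beta P^2\right)\geq\frac\beta{1+\beta}\,\tau|I|^2,
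\end{equation*}
and $\beta/(1+\beta)>0.72$. For $n=2$, the parameters \eqref{eq-Jacobi} satisfy $W(\vec p)=2\kappa(p_1)\geq2\tanh(\theta/2)\kappa(\vec p)$, which proves the last assertion.
\end{proof}

\section{Proof of the upper bound}
\label{sec-upper}
Instead of locating the maximum of $\sum_ig_{p_i}$, we fix $t>0$ and regard $\psi_p(t)$ as a function of $\lambda(p)$. Put
\begin{equation*}
F_t(x)=\psi_{\rho(x)}(t),\qquad J(a,t)=2aF_t(a)+\int_{2a}^\infty F_t(x)\,\dd x,\qquad C(a_0)=\sup_{a\geq a_0,\;t>0}\frac{2J(a,t)}{t^2}
\end{equation*}
for $x,a,a_0\geq2$, so that $C=C(2)$. Since $\lambda\leq|L|+2$, we have $0<F_t(x)\leq\rho(x)\ee^t\leq\ee^{t+2-x}$. Hence $J(a,t)$ is finite, continuous in $a$, and tends to zero as $a\to\infty$.

In terms of the logistic function $\sigma(s)=1/(1+\ee^{-s})$ we have $\psi_p''(s)=\sigma'(s-L(p))$. As $\sigma'$ is even and decreasing on $(0,\infty)$, two integrations give $\psi_p(-t)\leq\psi_p(t)$ for $p\leq1/2$. Together with $\psi_{1-p}(t)=\psi_p(-t)$ this shows that
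\begin{equation}
\label{eq-sign}
\psi_p(\pm t)\leq F_t(\lambda(p)),\qquad0<p<1,\quad t>0.
\end{equation}
We begin with the convexity properties of $F_t$. The proof uses Descartes' rule of signs for power series \cite[Part V, Chapter 1]{PS}: a non-zero real power series converging in the unit disc has at most as many zeros in $(0,1)$, counted with multiplicity, as its coefficients have changes of sign.
\begin{lemma}
\label{lemma-shape}
For every $t>0$ there exists $x_*>2$ such that $F_t'$ is strictly decreasing on $(2,x_*]$ and strictly increasing on $[x_*,\infty)$. Moreover, $F_t'(x)\to+\infty$ as $x\downarrow2$.
\end{lemma}
\begin{proof}
Let $u=t/2$, $c=\coth u>1$ and $d=1-2\rho(x)\in(0,1)$. Then
\begin{equation*}
x=\Lambda(d):=\sum_{j\geq0}\frac{2d^{2j}}{2j+1},\qquad F_t(x)=du+\log(\cosh u-d\sinh u),\qquad\Lambda'(d)F_t'(x)=u-\frac1{c-d}.
\end{equation*}
Since $u>\tanh u=1/c$, the derivative $F_t'(x)$ tends to $+\infty$ as $x\downarrow2$. It tends to $0$ as $x\to\infty$, and it takes negative values because $F_t$ is positive and vanishes at infinity. Thus $F_t'$ attains its minimum at some $x_*>2$.

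For real $\beta$, expand $(1+d)\Lambda'(d)\left[F_t'(x)+\beta\right]=\sum_{k\geq0}h_kd^k$. We find $h_0=u-1/c>0$ and
\begin{equation*}
h_k=\beta\alpha_k-\frac{1+c}{c^{k+1}},\quad k\geq2,\qquad\text{where}\quad\alpha_{2j-1}=\alpha_{2j}=\frac{4j}{2j+1}.
\end{equation*}
The sequence $(h_k)_{k\geq2}$ is negative if $\beta\leq0$ and increasing if $\beta>0$. Whatever the sign of $h_1$, the coefficients change sign at most once in the first case and at most twice in the second. Counted with multiplicity, $F_t'$ therefore takes each non-negative value at most once and each negative value at most twice.

If $F_t''(x_0)=0$, the value $F_t'(x_0)$ is consequently negative and is taken nowhere else. Since $F_t'$ is larger near both ends of $(2,\infty)$, it is larger everywhere else, and so $x_0=x_*$. Hence $F_t''$ has no zero other than $x_*$, and the lemma follows.
\end{proof}

\begin{proposition}
\label{prop-upper}
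Let $a_0\geq2$. The supremum of $\kappa(\vec p)/W(\vec p)$ over all $n$ and all $\vec p\in(0,1)^n$ with $\min_i\lambda_i\geq a_0$ equals $C(a_0)$.
\end{proposition}
\begin{proof}
Fix $t>0$, write $F=F_t$, and let $a$ maximise $J(\cdot,t)$ on $[a_0,\infty)$. We have
\begin{equation*}
\partial_aJ(a,t)=2\left[F(a)+aF'(a)-F(2a)\right],
\end{equation*}
so $a>2$ by Lemma~\ref{lemma-shape}. Let $T$ be the affine function which agrees with $F$ at $a$ and $2a$, and put $R=F-T$. Then $\partial_aJ(a,t)=2aR'(a)$. Hence $R'(a)\leq0$, with equality if $a>a_0$.

By Rolle's theorem, $R'(\xi)=0$ for some $\xi\in(a,2a)$. As $R'(a)\leq R'(\xi)$, Lemma~\ref{lemma-shape} shows that $\xi>x_*$, that $R'\leq0$ on $[a,\xi]$, and that $R'$ is non-negative and increasing on $[\xi,\infty)$. In particular $R\leq0$ on $[a,2a]$. If $a>a_0$, then $R'(a)=R'(\xi)=0$ forces $a<x_*$, so that $R'>0$ on $(2,a)$ and $R\leq0$ on $[a_0,a]$ as well.

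Let $\Psi$ be equal to $T$ on $[0,2a]$ and to $F$ on $[2a,\infty)$. We have shown that $\Psi$ is convex and that $\Psi\geq F$ on $[a_0,\infty)$. Since $\Psi$ vanishes at infinity, its second derivative is a non-negative measure $\nu$ on $(0,\infty)$ with
\begin{equation*}
\Psi(x)=\int(s-x)_+\,\nu(\dd s),\qquad\int s^2\,\nu(\dd s)=2\int_0^\infty\Psi(x)\,\dd x=2J(a,t).
\end{equation*}
Write $W=W(\vec p)$. For $s>0$ and $I=\{i:\lambda_i<s\}$, the definition \eqref{eq-W} gives
\begin{equation*}
\sum_{i=1}^n(s-\lambda_i)_+=|I|s-\sum_{i\in I}\lambda_i\leq|I|s-\frac{|I|^2}{4W}\leq Ws^2.
\end{equation*}
Integrating against $\nu$ and using \eqref{eq-sign}, we conclude that
\begin{equation*}
\sum_{i=1}^n\psi_{p_i}(\pm t)\leq\sum_{i=1}^n\Psi(\lambda_i)\leq2WJ(a,t)\leq C(a_0)Wt^2.
\end{equation*}
Since $t>0$ was arbitrary, $\kappa(\vec p)\leq C(a_0)W(\vec p)$.

Conversely, let $a\geq a_0$ and $t>0$ be arbitrary. For a positive integer $k$, take $n=k^2$ and $p_i=\rho(\lambda_i)$, where $\lambda_i=a$ for $i\leq k$ and $\lambda_i=(2i-1)a/k$ for $k<i\leq n$. This sequence is non-decreasing and $\lambda_1+\ldots+\lambda_j\geq aj^2/k$, with equality for $j\geq k$. Thus $W(\vec p)=k/(4a)$ and
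\begin{equation*}
\frac{\kappa(\vec p)}{W(\vec p)}\geq\frac2{t^2}\left[2aF_t(a)+\frac{2a}k\sum_{i=k+1}^{k^2}F_t\left(\frac{(2i-1)a}k\right)\right].
\end{equation*}
The last term is a Riemann sum of a continuous, exponentially decaying function, and the right-hand side converges to $2J(a,t)/t^2$ as $k\to\infty$.
\end{proof}

It remains to estimate $C(a_0)$. For $y>0$ we put $B(y)=y/(\ee^y-1)$ and $A(y)=y\coth(y/2)=y+2B(y)$, so that $\lambda(\sigma(-y))=A(y)$. The function $B$ is decreasing and convex, and $0<A'<1$.
\begin{lemma}
\label{lemma-M}
If $L,M>0$ satisfy $A(M)=2A(L)$, then $M\geq\max\{2L,L+3\}$.
\end{lemma}
\begin{proof}
Since $M>L$, we have $M-2L=4B(L)-2B(M)>0$. This settles the case $L\geq3$. From $A(3.8)<4\leq A(M)$ we get $M>3.8$ and $2B(M)<0.18$. The convex function $h(y)=y+4B(y)$ satisfies $h(1.6)>3.21$ and $-0.02<h'(1.6)<0$, so $h>3.18$ on $(0,3]$. For $L\leq3$ we therefore have $M-L=h(L)-2B(M)>3$.
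\end{proof}

\begin{proposition}
\label{prop-numerical}
Let $L>0$ and $a=A(L)$. Then $2J(a,t)/t^2\leq1+\varepsilon$ for all $t>0$, where $\varepsilon=\min\{3/40,1/(3L)\}$.
\end{proposition}
\begin{proof}
Let $p=\rho(a)=\sigma(-L)$, define $M$ by $A(M)=2a$, and put $\mu=\ee^{L-M}$. By Lemma~\ref{lemma-M},
\begin{equation}
\label{eq-mu}
\mu\leq1/20,\qquad\mu\ee^L\leq1.
\end{equation}
Substituting $x=A(y)$ and using $A'<1$, we obtain
\begin{equation*}
\int_{2a}^\infty F_t(x)\,\dd x\leq\Theta(t):=\int_M^\infty\psi_{\sigma(-y)}(t)\,\dd y=\int_0^t(t-s)\,\sigma(s-M)\,\dd s.
\end{equation*}
It thus suffices to prove that $D(t):=2a\psi_p(t)-t^2/2+\Theta(t)$ is at most $\varepsilon t^2/2$. By \eqref{eq-KS}, $D\leq\Theta$, with equality at $t^*=2L$. Consequently,
\begin{equation*}
D(t^*)=\Theta(t^*),\qquad D'(t^*)=\Theta'(t^*)=m:=\log\frac{1+\mu\ee^L}{1+\mu\ee^{-L}}.
\end{equation*}
Since $\Theta''$ is increasing, so is $\Theta(t)/t^2$, and we need only consider $t\geq t^*$.

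We first bound the second derivative. With $w=\sigma(t-L)\geq\sigma(L)$,
\begin{equation*}
D''(t)=2a\sigma'(t-L)-\sigma(M-t)=\sigma(M-t)\left[2aw\left(1-(1-\mu)w\right)-1\right].
\end{equation*}
The vertex of this quadratic polynomial in $w$ lies at $1/(2-2\mu)=\sigma(z_0)$, where $0<z_0<1$ by \eqref{eq-mu}. On $w\geq\sigma(L)$ the polynomial is therefore maximal at $w=\sigma(z)$, where $z=\max\{L,z_0\}$. Using $2a\sigma'(z)\leq2A(z)\sigma'(z)=z/\sinh z\leq1/(1+z^2/6)$, we find
\begin{equation*}
D''(t)\leq\left[2a\sigma'(z)\left(1+\mu\ee^z\right)-1\right]_+\leq\left[\mu\ee^z-z^2/6\right]_+,\qquad t\geq t^*.
\end{equation*}
If $L\leq1$, then $z\leq1$ and $\mu\ee^z-z^2/6\leq(1+z+z^2)/20-z^2/6<0.06$. If $L\geq1$, then $z=L$ and $\mu\ee^L\leq L^2/6$. Indeed, for $L\leq3$ this follows from $L^2\ee^{-L}\geq\ee^{-1}>6/20$, and for $L\geq3$ from $\mu\ee^L\leq1$. On $[t^*,\infty)$ we thus have
\begin{equation}
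\label{eq-D2}
D''<0.06\quad\text{for all }L,\qquad D''\leq0\quad\text{for }L\geq1.
\end{equation}

Suppose now that $L\leq3/2$, so that $\varepsilon=3/40$. Then $m\leq2\mu\sinh L$, whence $m/t^*\leq\sinh(3/2)/30<\varepsilon$. The convexity of $\Theta'$ gives $\Theta(t^*)\leq mt^*/2$. The function $D(t)-\varepsilon t^2/2$ therefore has non-positive value and slope at $t^*$. By \eqref{eq-D2} it is concave on $[t^*,\infty)$, and so it is non-positive there.

Suppose finally that $L\geq3/2$. By \eqref{eq-mu}, $m\leq\min\{\log2,\log(1+\ee^L/20)\}$. The substitution $y=\Theta'(s)$ and the inequality $\Theta''\geq1-\exp(-\Theta')$ yield
\begin{equation*}
\Theta(t^*)=\int_0^{t^*}\Theta'(s)\,\dd s\leq\int_0^m\frac y{1-\ee^{-y}}\,\dd y\leq\frac{1+2\log2}2\,m\leq\frac65m,
\end{equation*}
because the last integrand is convex and increasing, with values $1$ at $y=0$ and $2\log2$ at $y=\log2$. By \eqref{eq-D2}, $D$ lies below its tangent at $t^*$ on $[t^*,\infty)$, so $D(t)\leq m(t-t_0)$ there, with $t_0=2L-6/5>0$. Since $t-t_0\leq t^2/(4t_0)$,
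\begin{equation*}
\frac{2D(t)}{t^2}\leq\frac m{4L-12/5}.
\end{equation*}
The bound $m\leq\log2$ shows that this is at most $1/(3L)$ for $L\geq3/2$, and at most $3/40$ for $L\geq3$. On $[3/2,3]$, the convex function $\log(1+\ee^L/20)$ lies below the affine function $\frac3{40}(4L-12/5)$, because at the endpoints the former is less than $0.21$ and $0.70$, while the latter equals $0.27$ and $0.72$. The bound $3/40$ thus holds on this interval too.
\end{proof}

The remaining two theorems now follow.
\begin{proof}[Proof of Theorems~\ref{thm-harmonic} and~\ref{thm-onesided}]
The lower bounds and the optimality of $1/2$ are contained in Proposition~\ref{prop-lower}. Proposition~\ref{prop-upper} with $a_0=2$ shows that $C$ is the supremum of $\kappa(\vec p)/W(\vec p)$ over all $n$ and $\vec p$. Proposition~\ref{prop-numerical}, extended to $a=2$ by continuity, gives $C\leq1.075$. For $a>2$ and $t=2L(\rho(a))$, the first term in \eqref{eq-C} equals one by \eqref{eq-KS} and the second is positive, so $C>1$. Lastly, if $\vec p\in(0,\delta]^n$ with $\delta<1/2$, the same two propositions give $\kappa(\vec p)/W(\vec p)\leq C(\lambda(\delta))\leq1+1/(3L(\delta))$.
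\end{proof}

\end{document}
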